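# Polynomial-Time Recovery of Aleatoric Uncertainty: Tight Sample Bounds for Parity Variance Functions under Low-Noise LPN

Claude

*Autonomous unpublished manuscript*

## Abstract

Risk bounds for learning a variance function usually concern empirical risk minimizers and ignore running time. We study the cost of a polynomial time limit on the example that Zhang et al. (2023) use to motivate such bounds: a variance determined by a parity of $d$ input bits. We take the parity to be unknown, fix two variance levels $0<m<M$, and put $\rho=m/(M-m)$.

With Gaussian noise and a known mean, $O(d/\varepsilon)$ samples give error $\varepsilon$ if time is unlimited. We give polynomial-time learners that use, up to logarithms, $d^{1+\rho}$ samples under the uniform design, $(d/\varepsilon)(d\min\{d,1/\varepsilon\})^{\rho}$ under an arbitrary design, and $d^{2+2\rho}/\varepsilon$ if the output must also belong to the class.

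For $\varepsilon\ge d^{-O(1)}$, our three bounds are optimal up to constant factors, logarithms included, assuming that learning parity with noise (LPN) in dimension $k$ is hard at all noise rates $\omega(\log k/k)$. The exponents are optimal under the weaker hypothesis of hardness at the rates $k^{-\alpha}$, $0<\alpha<1$. For each fixed pair $m<M$, optimality of the first exponent is equivalent to this weaker hypothesis. The sample bounds come from a general formula that also covers some bounded noise laws and Gaussian noise with an unknown bounded mean.

## 1 INTRODUCTION

The aleatoric uncertainty of a regression problem is described by the variance function $\sigma^2(x)=\mathrm{Var}(Y\mid X=x)$. Zhang et al. (2023) showed that it can be PAC-learned by minimizing either the Gaussian negative log-likelihood (NLL) or a moment-matching squared loss (MSE). They assume bounded noise and well-specified classes of finite pseudo-dimension. For a known mean and a variance class of dimension $d$, their sample size is $O(d/\varepsilon^2)$. Zhang et al. (2025) later obtained a fast rate, with order $1/\varepsilon$ up to logarithms.

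Section 3.1 of Zhang et al. (2023) illustrates these bounds with a variance function that is a parity of the input bits. Local averaging needs exponentially many samples on this example, whereas empirical risk minimization (ERM) over small networks needs polynomially many. Their discussion sets the cost of minimization aside. We ask how much of this sample efficiency remains for a learner that runs in polynomial time.

Their example uses the parity of all bits and the variance levels $0$ and $1$. We let the parity be unknown and impose the positive variance floor that their theorems require:

$$
\sigma^2(x)=m+(M-m)\,\chi_s(x),\qquad \chi_s(x)=\langle s,x\rangle \bmod 2,\qquad s,x\in\{0,1\}^d. \tag{1}
$$

Each response is now a noisy report of $\chi_s(x)$, so one might expect the problem to be as hard as LPN with constant noise. With Gaussian noise, however, a very large response almost certainly comes from a high-variance point, and so gives a nearly correct linear equation for $s$. A learner can spend samples waiting for such equations. We determine the best use of this opportunity, conditionally on the hardness of low-noise LPN.

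**Summary of Contributions.**

- For known noise laws whose likelihood ratio is bounded above and satisfies a doubling condition, we give polynomial-time learners for three versions of the problem. Under the strong LPN hypothesis of Section 3.1, their sample sizes are optimal up to constants (Theorem 1). The lower bounds hold for every polynomial-time method, whatever loss or architecture it uses.
- For Gaussian noise the variance ratio enters the exponent. Take $M=2m$ and a constant accuracy, and ignore logarithms. Exhaustive search needs $O(d)$ samples. Under the same hypothesis, an efficient learner needs $d^2$. It needs $d^4$ if, like ERM, it must handle all designs and return a member of the class. Polynomial gaps also occur with bounded noise (Corollary 1).
- A hardness hypothesis is necessary. For Gaussian noise and any one pair $m<M$, the uniform-design exponent $M/(M-m)$ is optimal if and only if the weak LPN hypothesis holds (Theorem 2).

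The algorithms, the reductions and the equivalence are unconditional.

## 2 RELATED WORK

Three lines of work bear on the question.

### 2.1 Variance Function Estimation

Minimax rates over smoothness classes were found by Wang et al. (2008) for fixed designs and by Shen et al. (2020) for random designs. The bounds of Zhang et al. (2023, 2025) apply to general classes and place no limit on computation. Compton and Schramm (2026) study computational thresholds in heteroscedastic linear regression, with statistical query lower bounds. Their target is the regression vector rather than the variance function.

### 2.2 Computational Sample Complexity

Decatur et al. (1999) and Servedio (2000) used cryptography to construct classes for which efficient learners need polynomially more samples than unrestricted ones. Gaps for natural problems were proved under average-case hypotheses by Berthet and Rigollet (2013) and Daniely et al. (2013). Blanc et al. (2025) derive tradeoffs from worst-case hardness assumptions on NP. In our setting the class is fixed, and every exponent above one arises from some variance ratio.

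### 2.3 Noisy Parities and Decoding

Noise-free parities are learned by elimination (Helmbold et al., 1992). LPN was proposed as a hard problem by Blum et al. (1993a). Cryptographic constructions assume its hardness at noise rates of order $k^{-1/2}$ (Alekhnovich, 2003) and as low as $\log^2k/k$ (Brakerski et al., 2019). Repeated elimination solves it at noise rate $\zeta$ in time $2^{O(\zeta k)}\mathrm{poly}(k)$ (Prange, 1962; Esser et al., 2017).

Running elimination on the most reliable observations is the basis of soft-decision decoding (Fossorier and Lin, 1995; Guo et al., 2017), and our uniform-design learner applies this idea. For arbitrary designs, a response can certify high variance but not low variance. This relates the problem to learning from positive and unlabeled data (Denis, 1998).

Our converse uses the sample amplification idea of Döttling (2015) and a standard search-to-decision reduction (Fischer and Stern, 1996; Applebaum et al., 2007). It also uses an entropy argument familiar from parallel repetition (Raz, 1998). To our knowledge, the two distribution-free rates, the matching lower bounds and the equivalence are new.

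## 3 PRELIMINARIES

**Notation.** We identify $\{0,1\}^d$ with $\mathbb F_2^d$, with standard basis $\mathbf e_1,\dots,\mathbf e_d$. We write $a\vee b=\max(a,b)$ and $a\wedge b=\min(a,b)$. The constants $c,C$, and those in $O(\cdot)$ and $\asymp$, may depend on the noise laws but not on $d$, $\varepsilon$ or $\zeta$.

**Problem Setup.** Let $P_0$ and $P_1$ be fixed, known, centered laws on $\mathbb R$ with variances $m<M$. The learner receives $n$ i.i.d. samples from the data-generating process

$$
X\sim\mathcal D,\qquad Y\mid (X=x)\sim P_{\chi_s(x)}, \tag{2}
$$

where $s$ is unknown. The mean is thus known to be zero; Corollary 2 treats an unknown mean.

For $h:\mathbb F_2^d\to\{0,1\}$, let $\mathrm{err}(h)=\mathbb P(h(X)\ne\chi_s(X))$. The estimate $\widehat{\sigma^2}=m+(M-m)h$ satisfies

$$
\mathbb E_X\big(\widehat{\sigma^2}-\sigma^2\big)^2=(M-m)^2\,\mathrm{err}(h),\qquad
\mathbb E_X\Big(\frac1{\widehat{\sigma^2}}-\frac1{\sigma^2}\Big)^2=\Big(\frac1m-\frac1M\Big)^2\mathrm{err}(h).
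$$

Conversely, rounding any estimate of the variance or the precision to the nearer level multiplies its risk by at most four. Both risks of Zhang et al. (2023) are therefore equivalent to $\mathrm{err}$ up to constants.

Let $0<\varepsilon\le1/16$. A learner must output a circuit $h$ with $\mathrm{err}(h)\le\varepsilon$, with probability at least $3/4$, for every $s$ and all large $d$. We consider three tasks.

- **Task U (uniform design).** $\mathcal D$ is uniform.
- **Task I (improper).** $\mathcal D$ is arbitrary and unknown.
- **Task P (proper).** $\mathcal D$ is arbitrary and unknown, and the output is a vector $\hat s$ with $h=\chi_{\hat s}$.

**Assumption 1.** *$P_0\ll P_1$, and $L=dP_0/dP_1$ satisfies $L\le K$ for a constant $K\ge2$.*

The responses that strongly indicate high variance, and their probability, are

$$
S_\eta=\{y:L(y)\le\eta\},\qquad \beta(\eta)=P_1(S_\eta),\qquad \eta>0.
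$$

Under (2),

$$
\mathbb P(Y\in S_\eta\mid X=x)\ \begin{cases}\ \ge\beta(\eta)&\text{if }\chi_s(x)=1,\\ \ \le\eta\,\beta(\eta)&\text{if }\chi_s(x)=0.\end{cases} \tag{3}
$$

**Assumption 2.** *$\beta(2\eta)\le C\beta(\eta)$ for all $\eta>0$.*

We count the following as elementary operations: sampling from $P_0$ or $P_1$, evaluating $L$ or $P_j(S_\eta)$, and tossing a coin of computed bias. For the laws in Section 5, each can be carried out to exponentially small error in polynomial time.

### 3.1 Complexity of Noisy Parities

**Definition 1 (LPN).** *A sample of $\mathrm{LPN}(k,\zeta)$ with secret $t\in\mathbb F_2^k$ is $(a,\langle a,t\rangle+e)$, where $a$ is uniform and $e\sim\mathrm{Ber}(\zeta)$ is independent of $a$. A sequence of rates $\zeta_k$ is* easy *if some randomized $\mathrm{poly}(k)$-time algorithm, given $\zeta_k$ and access to independent samples, returns $t$ with probability at least $2/3$ for every $t$ and all large $k$.*

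**Weak LPN hypothesis.** No sequence $\zeta_k=k^{-\alpha}$ with $0<\alpha<1$ is easy.

**Strong LPN hypothesis.** No sequence with $\zeta_k\to0$ and $k\zeta_k/\log k\to\infty$ is easy.

Both hypotheses are unproved, and the strong one implies the weak one. The strong one says that no polynomial-time algorithm tolerates asymptotically more noise than repeated elimination does.

**Definition 2 (Sample size at noise level $\zeta$).** *With $1/0=\infty$, set*

$$
N_{\rm U}(\zeta)=\frac d{\beta(\zeta)},\qquad
N_{\rm I}(\zeta)=\frac d{\varepsilon\,\beta\big(\zeta(\zeta\vee\varepsilon)\big)},\qquad
N_{\rm P}(\zeta)=\frac d{\varepsilon\,\zeta\,\beta(\zeta^2)}. \tag{4}
$$

We write $N$ for the function belonging to the task at hand. The function $\beta$ is nondecreasing and $\beta(K)=1$, so iterating Assumption 2 gives

$$
\beta(\eta)\ge c\eta^{C}\quad(\eta\le1),\qquad N(\lambda\zeta)\ge c\lambda^{-C}N(\zeta)\quad(\lambda\ge1). \tag{5}
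$$

Under Assumptions 1 and 2, exhaustive search solves all three tasks with $O(d/\varepsilon)$ samples. This is Lemma 1 applied to the list of all $2^d$ parities.

## 4 MAIN RESULTS

The results relate variance recovery from $N(\zeta)$ samples to solving linear equations of which a fraction $\zeta$ are false.

**A Road Map.** Proposition 1 extracts such equations from regression data. Proposition 2 goes the other way and builds regression data from LPN samples. Theorem 1 combines them at $\zeta=\log d/d$, and Theorem 2 gives the converse. The proofs are in Appendices A and B.

**Proposition 1 (Learners).** *Suppose Assumptions 1 and 2 hold, and fix a constant $\eta_0\in(0,1/2]$. For each task and each $\zeta\in(0,\eta_0]$, there is a learner with $n=O(N(\zeta))$ samples and running time $2^{O(\zeta d)}\mathrm{poly}(d,n)$. In Task U it recovers $s$ exactly. These guarantees hold for every conditional law of $Y$ that satisfies (3) for all $\eta\le\eta_0$.*

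**Proposition 2 (Reduction from LPN).** *Suppose Assumption 1 holds. Let $d=2k$ be sufficiently large and let $0<\zeta\le1/(2K)$. Suppose a learner for one of the tasks runs in time $T$ and uses*

$$
n\le N(32K\zeta)/3200
$$

*samples. Then $\mathrm{LPN}(k,\zeta)$ can be solved, with probability at least $2/3$ for every secret, from $n$ samples in time $\mathrm{poly}(d,n,T)$.*

**Theorem 1 (Polynomial-Time Sample Complexity).** *Suppose Assumptions 1 and 2 hold. Let $\varepsilon=\varepsilon(d)\in[d^{-O(1)},1/16]$ be computable in polynomial time. For each of the three tasks, put $n^\star=N(\log d/d)$.*

1. *There is a polynomial-time learner with $O(n^\star)$ samples.*
2. *Under the strong LPN hypothesis, there is none with $o(n^\star)$ samples.*
3. *Under the weak LPN hypothesis, there is none with $O(d^{-\delta}n^\star)$ samples, for any fixed $\delta>0$.*

**Theorem 2 (Necessity of the Hypothesis).** *Suppose Assumptions 1 and 2 hold and $\beta(\eta)=\eta^{\rho+o(1)}$ as $\eta\to0$, for some $\rho>0$. The following are equivalent.*

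- *The weak LPN hypothesis holds.*
- *For no $\delta>0$ does Task U with $\varepsilon=1/16$ have a polynomial-time learner with $O(d^{1+\rho-\delta})$ samples.*

*This applies to Gaussian noise with any fixed $0<m<M$, where $1+\rho=M/(M-m)$.*

**Remark 1.** The three rates have a common explanation. Suppose a fraction $p\le1/2$ of some region has high variance. A response in $S_\eta$ then gives an equation that is false with probability of order at most $\eta/p$, so the learner wants $\eta\approx\zeta p$. Small $p$ is therefore costly. Once $p<\zeta$, however, guessing "low variance" without reading the response already gives good enough equations.

An improper learner may ignore a high-variance set of mass $\varepsilon$, so its hardest case is $p\approx\zeta\vee\varepsilon$. A proper learner can be forced to identify $s$ even when that set is smaller, so its hardest case is $p\approx\zeta$.

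**Remark 2.** Hardness at a single noise rate already gives a polynomial gap. Under the assumptions of Theorem 2, if the rate $k^{-1/2}$ is not easy, Proposition 2 rules out $O(d^{1+\rho/2-\delta})$ samples for polynomial-time learners in Task U.

## 5 EXAMPLES

The experiments of Zhang et al. (2023) use Gaussian and Student noise, while their theorems assume bounded noise. We treat all three kinds. In this section $\rho=m/(M-m)$ and $\bar d=d/\log d$.

**Corollary 1 (Known Mean).** *Theorem 1 applies to the following noise laws, with $n^\star$ of the order shown.*

| Noise laws | Task U | Task I | Task P |
|---|---|---|---|
| Gaussian, variances $m,M$ | $d\,\bar d^{\rho}\sqrt{\log d}$ | $\frac d\varepsilon\,\bar d^{\rho}\big(\bar d\wedge\frac1\varepsilon\big)^{\rho}\sqrt{\log d}$ | $\frac d\varepsilon\,\bar d^{\,1+2\rho}\sqrt{\log d}$ |
| Uniform, variances $m,M$ | $d$ | $\frac d\varepsilon$ | $\frac d\varepsilon\,\bar d$ |
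| $P_0$ triangular and $P_1$ uniform, both on $[-1,1]$ | $d\,\bar d$ | $\frac d\varepsilon\,\bar d\big(\bar d\wedge\frac1\varepsilon\big)$ | $\frac d\varepsilon\,\bar d^{\,3}$ |

The last two rows satisfy the assumptions of Zhang et al. (2023), with a constant bound on the noise. Their NLL and MSE minimizers are proper and reach constant accuracy with $O(d)$ samples. Under the weak LPN hypothesis, no polynomial-time proper learner can match this guarantee, even for uniform noise.

**Corollary 2 (Unknown Mean).** *Let $Y=\mu(X)+\sigma(X)u$, with $\sigma^2$ as in (1) and $u\sim\mathcal N(0,1)$ independent of $X$. Let $\mu:\mathbb F_2^d\to[-1,1]$ be arbitrary and unknown. Then the three conclusions of Theorem 1 hold with $n^\star$ computed from a function $\beta$ that satisfies*

$$
\beta(\eta)\asymp\frac{\eta^\rho}{\sqrt{\log(1/\eta)}}\exp\Big(-\frac{\sqrt{2M\rho\log(1/\eta)}}{M-m}\Big)\qquad(\eta\to0).
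$$

*Each entry in the Gaussian row is thus multiplied by $\exp(\Theta(\sqrt{\log d}))$, and the exponents do not change.*

The learners in Corollary 2 never estimate the mean. In the next two examples, no polynomial number of samples helps an efficient learner.

**Corollary 3 (Heavy Tails, and a Parity in the Mean).**

1. *Let $P_0,P_1$ be Student laws with $\nu>2$ degrees of freedom, scaled to variances $m<M$. If no constant rate in $(0,1/2)$ is easy, then Task U has no polynomial-time learner.*
2. *Let $X$ be uniform and $Y=(-1)^{\chi_s(X)}+u$, with independent $u\sim\mathcal N(0,1)$. If $k^{-\alpha}$ is not easy for some $\alpha\in(0,1)$, then no polynomial-time learner attains $\mathrm{err}\le1/16$.*

Under the condition of part 2, a parity observed in Gaussian noise is therefore efficiently learnable when it sets the variance, but not when it sets the mean.

## 6 CONCLUSION & FUTURE WORKS

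For parity variance functions under Assumptions 1 and 2, the strong LPN hypothesis determines the polynomial-time sample complexity up to constants. Without a time limit, $O(d/\varepsilon)$ samples suffice for every such noise law. With one, the exponent depends on the tails of the noise, on the design, and on whether the learner is proper.

Our results concern two variance levels and known noise laws. It remains open to treat variance functions with a continuum of levels. It is also open whether the strong hypothesis is necessary for the constant-factor lower bounds.

## A TECHNICAL LEMMAS

**Lemma 1 (Selection).** *Suppose (3) holds at a constant $\eta_0\le1/2$ with $\beta_0=\beta(\eta_0)>0$. Given a finite list $\mathcal H$ of Boolean functions and $n$ fresh samples, one can select $\hat h\in\mathcal H$ using $n|\mathcal H|$ evaluations so that, with probability at least $0.99$,*

$$
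\mathrm{err}(\hat h)\le C_0\Big(\min_{h\in\mathcal H}\mathrm{err}(h)+\frac{\log(2|\mathcal H|)}n\Big).
$$

*Here $C_0\ge1$ depends only on $\beta_0$.*

*Proof.* Let $\psi(y)=\mathbf 1\{y\in S_{\eta_0}\}-3\beta_0/4$, and let $\hat h$ maximize $\sum_ih(X_i)\psi(Y_i)$. Equivalently, $\hat h$ minimizes the sample average $\bar W_h$ of the real-valued variable $W_h=(\chi_s(X)-h(X))\psi(Y)$. We have $|W_h|\le1$ and $\mathbb EW_h^2\le\mathrm{err}(h)$. By (3),

$$
\tfrac{\beta_0}4\,\mathrm{err}(h)\le\mathbb EW_h\le\mathrm{err}(h).
$$

Bernstein's inequality and a union bound give, with probability at least $0.99$,

$$
|\bar W_h-\mathbb EW_h|\le\tfrac{\beta_0}8\,\mathrm{err}(h)+C\log(2|\mathcal H|)/n\qquad\text{for all }h\in\mathcal H.
$$

The claim follows from $\bar W_{\hat h}\le\bar W_h$. □

**Lemma 2 (Self-Correction; Blum et al., 1993b).** *If $h$ differs from $\chi_s$ on at most $1/8$ of $\mathbb F_2^d$, then $2d^2$ evaluations of $h$ recover $s$ with probability at least $1-de^{-d/8}$.*

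*Proof.* For uniform $x$, we have $h(x)+h(x+\mathbf e_j)=s_j$ with probability at least $3/4$. For each $j$, take the majority of $d$ independent trials and apply Hoeffding's inequality. □

For the next lemma, suppose that $n$ i.i.d. samples each issue at most one equation of the form $\langle s,X_i\rangle=0$ or $\langle s,X_i\rangle=1$. Given $X_i=x$, a true equation is issued with probability $g(x)$ and a false one with probability $f(x)$.

A *trial* discards each equation independently with probability $1/2$. It reads the others in order and accepts an equation exactly when its vector lies outside the span of the vectors accepted so far.

For the analysis, let $V_i$ be the span of those $X_j$, $j\le i$, whose equations are true and not discarded. Let $F$ be the number of indices $i$ that issue a false equation with $X_i\notin V_{i-1}$, whether or not that equation is discarded.

**Lemma 3 (Elimination with False Equations).** *Let $X\sim\mathcal D$ be independent of everything else.*

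1. *$\mathbb E[g(X)\mathbf 1\{X\notin V_n\}]\le2d/n$.*
2. *$\mathbb EF\le n\sup f$. If $f\le\zeta g$ everywhere, then also $\mathbb EF\le2\zeta d$.*
3. *Condition on the equations and on the coins of the true ones. With probability at least $2^{-F}$, the trial accepts only true equations, and their vectors span $V_n$.*

*Proof.* The $i$-th sample and its coin are independent of $V_{i-1}$. Hence

$$
\frac12\sum_{i=1}^n\mathbb E\big[g(X)\mathbf 1\{X\notin V_{i-1}\}\big]=\mathbb E\dim V_n\le d,\qquad
\mathbb EF=\sum_{i=1}^n\mathbb E\big[f(X)\mathbf 1\{X\notin V_{i-1}\}\big].
$$

Parts 1 and 2 follow, using $V_{i-1}\subseteq V_n$ for part 1.

The conditioning in part 3 determines every $V_i$ and the $F$ counted equations. These are all discarded with probability $2^{-F}$. On that event, every remaining false equation has $X_i\in V_{i-1}$. By induction on $i$, the trial ignores all of them, and its span after step $i$ is $V_i$. □

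For $s\ne0$, let $H_j=\{x:\chi_s(x)=j\}$ and

$$
U_p=p\,\mathrm{Unif}(H_1)+(1-p)\,\mathrm{Unif}(H_0).
$$

LPN samples can imitate any response that leaves enough doubt about $\chi_s(X)$. The next lemma supplies the few responses that do not, by adding $k$ known coordinates to the secret and hiding them in a random basis.

**Lemma 4 (Simulation).** *Suppose Assumption 1 holds. Let $d=2k$, $K\zeta\le p\le1/2$ and $0<w\le1$, and suppose*

$$
nwp\,\beta(4\zeta p)\le k/200. \tag{6}
$$

*From at most $n$ samples of $\mathrm{LPN}(k,\zeta)$ with any secret $t$, one can generate an invertible matrix $G$ and $n$ pairs $(X_i,Y_i)$ in time $\mathrm{poly}(d,n)$, with the following property. Put $s=G^{-\top}(t,\mathbf 1)$ and $c_1=G\mathbf e_{k+1}$, where $\mathbf 1\in\mathbb F_2^k$ is the all-ones vector. The joint law of $s$, $c_1$ and the pairs is within total variation distance $0.01+2^{1-k}$ of the law under which*

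- *$s$ is uniform among nonzero vectors and, given $s$, $c_1$ is uniform on $H_1$;*
- *given $(s,c_1)$, the pairs are i.i.d. from (2) with $\mathcal D=(1-w)\delta_{c_1}+wU_p$.*

*Proof.* **Clean points.** Draw $G$ uniformly from $GL_d(\mathbb F_2)$ and set $c_j=G\mathbf e_{k+j}$ for $j\le k$. These vectors are linearly independent and lie in $H_1$.

The group $GL_d(\mathbb F_2)$ acts transitively on tuples $(s,c_1,\dots,c_k)$ with these two properties. Indeed, the $c_j$ can be completed to a basis by vectors of $H_0$, and one such basis can be mapped to any other. Our tuple is therefore uniform among all such tuples.

This is also the law obtained by drawing a uniform $s\ne0$, drawing $c_1,\dots,c_k$ i.i.d. from $\mathrm{Unif}(H_1)$, and conditioning on linear independence. That condition fails with probability at most $\sum_{j\le k}2^{j-1}/2^{d-1}\le2^{1-k}$.

**Noisy points.** Take an LPN sample $(a,\ell)$ with error $e$, and a bit $j$. Draw $z\in\mathbb F_2^k$ uniformly subject to $\langle\mathbf 1,z\rangle=\ell+j$. Given $G$ and $e$, the point $G(a,z)$ is uniform on $H_{j+e}$. Thus $j=0$ gives a draw from $U_\zeta$ and $j=1$ gives a draw from $U_{1-\zeta}$. These laws depend on $G$ only through $s$, so given $s$ the draws are independent of $c_1,\dots,c_k$.

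**Regression samples.** With probability $1-w$, output $X=c_1$ and $Y\sim P_1$. Otherwise draw $Y$ first, from $\bar P=pP_1+(1-p)P_0$. Under the design $U_p$, the conditional law of $X$ given $Y=y$ is $U_{\pi(y)}$, where

$$
\pi(y)=\frac p{p+(1-p)L(y)}\ge\frac pK\ge\zeta.
$$

If $\pi(Y)\le1-\zeta$, draw $X$ from the mixture of $U_\zeta$ and $U_{1-\zeta}$ that equals $U_{\pi(Y)}$. Otherwise call $Y$ *revealing*, and use the corresponding mixture of $U_{1-\zeta}$ and $U_1$. Each draw from $U_1$ takes the next unused point among $c_2,\dots,c_k$. If none is left, output an arbitrary point.

With an unlimited supply of i.i.d. clean points, this produces exactly the stated law. It remains to bound the probability that the supply runs out.

A revealing $y$ has $(1-p)L(y)<\zeta p/(1-\zeta)$, so $L(y)\le4\zeta p$. It also has $\pi(y)\ge1/2$. Since $\pi\,d\bar P=p\,dP_1$,

$$
\bar P(\text{revealing})\le2\int_{\text{revealing}}\pi\,d\bar P\le2p\,\beta(4\zeta p).
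$$

By (6), the expected number of revealing responses is at most $k/100$. By Markov's inequality, there are at least $k$ of them with probability at most $0.01$. □

The last lemma uses the Goldreich–Levin (1989) theorem in the following form. Suppose a randomized oracle returns $\langle v,r\rangle$ with probability at least $1/2+\gamma$ for uniform $v\in\mathbb F_2^{2k}$. Then in time $\mathrm{poly}(k,1/\gamma)$ one can output a list that contains $r$ with probability at least $1/2$.

We also use the fact that a known noise rate $q$ can be raised to any $q'\in[q,1/2)$ by adding an independent $\mathrm{Ber}\big((q'-q)/(1-2q)\big)$ bit.

**Lemma 5 (From Many LPN Samples to Few).** *Suppose $k^{-\alpha}$ is easy, where $0<\alpha<1$, and put $\theta=(1-\alpha)/3$. Then some polynomial-time algorithm, given $O(k\log k)$ samples of $\mathrm{LPN}(k,k^{\theta-1})$, outputs a list containing the secret with probability at least $0.95$, for every secret and all large $k$.*

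*Proof.* Let the assumed solver use $Q=\mathrm{poly}(k)$ samples. Put $\eta=k^{\theta-1}$ and $J=\lceil\log^2k\rceil$. Let $\nu$ be the probability that a sum of $J^2$ independent $\mathrm{Ber}(\eta)$ bits equals one, so that $\eta\le\nu\le J^2\eta$.

We run two procedures on separate samples and merge their lists. We show that for each large $k$, at least one of them succeeds with the required probability.

**Step 1: the first procedure.** Take $3k$ samples, written $(A,y)$ with $y=At+e$. By adding $At'$ to $y$ for a known uniform $t'$, we may assume that $t$ is uniform. With probability $1-o(1)$, the weight $|e|$ is at most $6k^\theta$. Try every value of $|e|$ in this range.

For $j\le Q$, draw $r_j\sim\mathrm{Ber}(\nu)^{3k}$ and give the solver the pair

$$
\big(A^\top r_j,\ \langle r_j,y\rangle+f_j\big).
$$

The independent bit $f_j$ is chosen so that, if the guess for $|e|$ is right, $\langle r_j,e\rangle+f_j\sim\mathrm{Ber}(k^{-\alpha})$. This is possible for large $k$ because $|e|\nu\le6J^2k^{2\theta-1}\le k^{-\alpha}$.

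Let $p_1$ be the probability that $|e|\le6k^\theta$ and the run with the right guess returns $t$. Repeat the procedure on ten independent batches. If $p_1\ge1/3$, this finds the secret with probability at least $0.98$. From now on assume $p_1<1/3$.

**Step 2: failure gives a distinguisher.** Define a test on inputs $z_1,\dots,z_Q\in\mathbb F_2^k$ as follows. It draws its own $t$, $e$, $A$, $r_j$ and $f_j$ as in Step 1, using the right value of $|e|$. It rejects if $|e|>6k^\theta$. Otherwise let $I$ be the first $2k$ positions at which $e$ is zero. The test gives the solver the pairs

$$
\big(x_j,\ \langle x_j,t\rangle+\langle r_{j,I^c},e_{I^c}\rangle+f_j\big),\qquad x_j=z_j+A_{I^c}^\top r_{j,I^c},
$$

and accepts if the solver returns $t$.

If the $z_j$ are independent and uniform, these are genuine $\mathrm{LPN}(k,k^{-\alpha})$ samples, so the test accepts with probability at least $2/3-o(1)$.

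Suppose instead that $z_j=B^\top r'_j$, for one uniform $B\in\mathbb F_2^{2k\times k}$ and independent $r'_j\sim\mathrm{Ber}(\nu)^{2k}$. Then $B$ and $r'_j$ play the roles of $A_I$ and $r_{j,I}$ in Step 1, so the test accepts with probability $p_1$.

Define $D(B,z)$ by running the test with $z$ in a uniformly chosen position, uniform vectors before it, and fresh vectors $B^\top r'_j$ after it. The acceptance probabilities telescope. For uniform $B$ and $z$, and $r\sim\mathrm{Ber}(\nu)^{2k}$,

$$
\mathbb P\big(D(B,z)=1\big)-\mathbb P\big(D(B,B^\top r)=1\big)\ge\gamma:=\frac1{4Q}.
$$

**Step 3: a weak decoder.** Given $(B,B^\top r)$ and a uniform $v\in\mathbb F_2^{2k}$, draw a uniform $b\in\mathbb F_2^k$ and put $B'=B+vb^\top$. Predict $\langle v,r\rangle$ by $D(B',B^\top r)$.

The matrix $B'$ is uniform and independent of $(r,v,b)$, and

$$
B^\top r=B'^\top r+b\langle v,r\rangle.
$$

For $r\ne0$ the bit $\langle v,r\rangle$ is fair. The prediction is therefore correct with probability at least $1/2+\gamma/2-\mathbb P(r=0)$. This is at least $1/2+\gamma/4$, because $\mathbb P(r=0)\le e^{-2k^\theta}$.

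By averaging, with probability at least $\gamma/8$ over $(B,r)$, the conditional success probability is at least $1/2+\gamma/8$. The Goldreich–Levin algorithm then lists $r$ with overall probability at least $\gamma/16$.

Now take $2k$ samples $(A,y=At+r)$ of $\mathrm{LPN}(k,\nu)$. The matrix $A$ has rank $k$ except with probability $2^{-k}$. In that case let the columns of $B$ be a uniformly random basis of $\ker A^\top$. Then $B$ is independent of $r$ and within total variation distance $2^{-k}$ of uniform, and $B^\top y=B^\top r$.

Solve $At=y+r'$ for each listed $r'$. For every $t$, the resulting list contains $t$ with probability at least $\gamma/20$.

**Step 4: most noise vectors can be completed to decodable ones.** Fix $t$, and let $p_2\ge\gamma/20$ be the success probability of the weak decoder. Write its noise vector as $r=r^{(1)}+\dots+r^{(J)}$. The summands are i.i.d., and each is a sum of $J$ independent $\mathrm{Ber}(\eta)^{2k}$ vectors. Let $\phi(e)$ be the success probability given $r^{(1)}=e$.

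Conditioning on success changes the joint law of the summands by at most $\log(1/p_2)$ in Kullback–Leibler divergence. Divergence from a product measure is at least the sum of the divergences of the marginals. By symmetry, the conditional law of $r^{(1)}$ has divergence at most $\log(1/p_2)/J$ from its original law. Its density with respect to that law is $\phi/p_2$. Pinsker's inequality gives

$$
\mathbb P\big(\phi(r^{(1)})<p_2/2\big)\le2\sqrt{\frac{\log(1/p_2)}{2J}}=o(1). \tag{7}
$$

**Step 5: the second procedure.** Take $l=\lceil\log_2(40k/\gamma)\rceil=O(\log k)$ independent blocks, each of $2k$ samples at rate $\eta$. For large $k$ we have $l\le J$.

For each nonempty $\Lambda\subseteq\{1,\dots,l\}$, add the blocks in $\Lambda$ entrywise. Add $J-|\Lambda|$ fresh $\mathrm{Ber}(\eta)^{2k}$ vectors to the labels. This gives $(A_\Lambda,A_\Lambda t+e_\Lambda)$, where $e_\Lambda$ has the law of $r^{(1)}$. Add fresh copies of $r^{(2)},\dots,r^{(J)}$ and run the weak decoder.

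By (7) and Markov's inequality, with probability $1-o(1)$ at least half of the sets $\Lambda$ have $\phi(e_\Lambda)\ge p_2/2$.

The matrices $A_\Lambda$ are uniform, pairwise independent, and jointly independent of all the noise. Given the $e_\Lambda$, the successes are thus pairwise independent, with probabilities $\phi(e_\Lambda)$. On the event above, their expected number is at least $(2^l-1)p_2/4\ge k/4$. By Chebyshev's inequality, at least one run succeeds with conditional probability at least $1-4/k$. □

## B PROOFS OF THE MAIN RESULTS

**Proof of Proposition 1.** We first treat Tasks I and P. There are two parameter choices.

- (a) In Task I with $\varepsilon\ge\zeta$, take $\eta=\zeta\varepsilon$ and $q=0$.
- (b) In Task I with $\varepsilon<\zeta$, and in Task P, take $\eta=\zeta^2$ and $q=\zeta\beta(\eta)$.

Write $\beta=\beta(\eta)$, and draw $n=\lceil800C_0N(\zeta)\rceil$ samples. For each sample toss a fair coin. On heads, issue the equation $\langle s,X_i\rangle=1$ if $Y_i\in S_\eta$. On tails, issue $\langle s,X_i\rangle=0$ with probability $q$, without reading $Y_i$.

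By (3), the probabilities $g$ and $f$ of a true and a false equation satisfy

$$
\begin{aligned}
g(x)&\ge\beta/2, & f(x)&=q/2 &&\text{if }\chi_s(x)=1,\\
g(x)&=q/2, & f(x)&\le\eta\beta/2 &&\text{if }\chi_s(x)=0.
\end{aligned}
$$

In case (a), $n\sup f\le n\zeta\varepsilon\beta/2=O(\zeta d)$. In case (b), $f\le\zeta g$ everywhere. In both cases Lemma 3 gives $\mathbb EF\le C_1\zeta d$ for a constant $C_1$.

Each trial yields a solution $\hat s$ of its accepted equations, and the span $V$ of their vectors. Its candidate is $\chi_{\hat s}\mathbf 1_V$ in Task I and $\chi_{\hat s}$ in Task P. On the event of Lemma 3(3), the error of this candidate is at most

$$
R=\begin{cases}\mathcal D(\{\chi_s=1\}\setminus V_n)&\text{in Task I},\\ \mathcal D(V_n^c)&\text{in Task P}.\end{cases}
$$

By Lemma 3(1), $\mathbb ER\le4d/(n\beta)$ in Task I and $\mathbb ER\le4d/(n\zeta\beta)$ in Task P. In both tasks this is at most $\varepsilon/(200C_0)$. By Markov's inequality, the event

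$$
\mathcal E=\{R\le\varepsilon/(2C_0),\ F\le F_0\},\qquad F_0=100C_1\zeta d,
$$

has probability at least $0.98$. Hence, with probability at least $0.96$, the issued equations are such that $\mathcal E$ has conditional probability at least $1/2$.

For such equations, each trial returns a candidate of error at most $\varepsilon/(2C_0)$ with probability at least $2^{-F_0-1}$. Run $\lceil2^{F_0+4}\rceil$ trials on the same equations, with independent coins. They all fail with probability at most $e^{-8}$.

The logarithm of the list size is $O(d)$. Lemma 1, with $O(d/\varepsilon)=O(N(\zeta))$ further samples, therefore selects a candidate of error at most $\varepsilon$. The overall success probability exceeds $0.9$, and the running time is as claimed.

For Task U, run the Task I learner with accuracy $1/16$ and apply Lemma 2. The sample size is $O(d/\beta(\zeta/16))$, which is $O(N_{\rm U}(\zeta))$ by Assumption 2. □

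**Proof of Proposition 2.** Apply Lemma 4 with the following parameters.

| Task | $p$ | $w$ |
|---|---|---|
| U | $1/2$ | $1$ |
| I | $8\varepsilon\vee K\zeta$ | $8\varepsilon/p$ |
| P | $K\zeta$ | $8\varepsilon$ |

In each case $K\zeta\le p\le1/2$ and $w\le1$. The left side of (6) equals, respectively,

$$
\tfrac n2\,\beta(2\zeta),\qquad 8n\varepsilon\,\beta(32\zeta\varepsilon\vee4K\zeta^2),\qquad 8Kn\varepsilon\zeta\,\beta(4K\zeta^2).
$$

Since $\beta$ is nondecreasing and $n\le N(32K\zeta)/3200$, each of these is at most $d/400=k/200$.

Run the learner on the simulated pairs. With probability at least $0.74-2^{1-k}$, its output has error at most $\varepsilon$ under $(1-w)\delta_{c_1}+wU_p$. We show that such an output determines $s$.

In Tasks U and I, we have $w(1-p)\ge wp\ge8\varepsilon$. The output therefore errs on at most $1/8$ of each of $H_0$ and $H_1$, and Lemma 2 recovers $s$.

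In Task P, the point $c_1\in H_1$ has mass at least $1/2$, so $\hat s\ne0$. If also $\hat s\ne s$, then $\chi_{\hat s}=1$ on half of $H_0$. The error would then be at least $w(1-p)/2\ge2\varepsilon$. Hence $\hat s=s$.

The secret $t$ consists of the first $k$ coordinates of $G^\top s$. The total success probability exceeds $2/3$ for large $d$. □

**Proof of Theorem 1.** Put $\zeta_d=\log d/d$. By (5), $n^\star$ is bounded by a polynomial in $d$. Proposition 1 with $\zeta=\zeta_d$ proves part 1.

For part 2, suppose a polynomial-time learner uses $n=o(n^\star)$ samples. With $c$ and $C$ from (5), set

$$
\lambda_d=\log d\wedge\Big(\frac{c\,n^\star}{3200\,n}\Big)^{1/C},\qquad \zeta=\frac{\lambda_d\zeta_d}{32K}.
$$

Then $\lambda_d\to\infty$, and (5) gives $N(32K\zeta)\ge3200n$ for large $d$. Along $d=2k$ we have $\zeta\to0$ and $k\zeta/\log k\to\infty$. Proposition 2 makes this sequence easy, contradicting the strong hypothesis.

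For part 3, choose $\alpha\in(0,1)$ with $C(1-\alpha)<\delta$. By (5) with $d=2k$,

$$
N(32Kk^{-\alpha})\ge c'd^{-C(1-\alpha)}n^\star
$$

for a constant $c'>0$ and all large $k$. A learner with $O(d^{-\delta}n^\star)$ samples would thus satisfy the condition of Proposition 2 and make $k^{-\alpha}$ easy. □

**Proof of Theorem 2.** Here $n^\star=d^{1+\rho+o(1)}$, so Theorem 1(3) gives one direction.

Conversely, suppose $k^{-\alpha}$ is easy for some $\alpha\in(0,1)$. Put $k=d-1$, $\theta=(1-\alpha)/3$ and $\eta=k^{\theta-1}$. Keep only the samples with $Y\in S_\eta$.

If $s\ne0$, a sample is kept with probability at least $\beta(\eta)/2$. The kept points are i.i.d. from $U_{1-\eta'}$, where

$$
\eta'=\frac{P_0(S_\eta)}{P_0(S_\eta)+P_1(S_\eta)}\le\eta.
$$

If $s_j=1$, a kept point $x$ gives the pair $(x_{-j},x_j+1)$, where $x_{-j}$ omits coordinate $j$. This pair is an $\mathrm{LPN}(k,\eta')$ sample with secret $s_{-j}$. Raise its noise rate to $\eta$ and apply Lemma 5.

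Do this for every $j$ on the same data, inserting a $1$ at position $j$ of each listed vector. Add the zero vector to the list. The resulting list has polynomial size and contains $s$ with probability at least $0.9$, using

$$
O\big(d\log d/\beta(\eta)\big)=d^{1+\rho-\theta\rho+o(1)}
$$

regression samples. Distinct parities disagree on half of the cube, so Lemma 1 selects $s$ with $O(\log d)$ further samples. The second statement therefore fails with $\delta=\theta\rho/2$.

The Gaussian case follows from (8) below. □

**Proof of Corollaries 1 and 2.** The proofs above use Assumptions 1 and 2 but never the variances of $P_0$ and $P_1$. For $b\in\{0,1\}$, consider

$$
P_0=\tfrac12\mathcal N(-b,m)+\tfrac12\mathcal N(b,m),\qquad P_1=\mathcal N(0,M).
$$

The likelihood ratio is

$$
L(y)=\sqrt{M/m}\;e^{-b^2/(2m)}\cosh(by/m)\,e^{-y^2/(2M\rho)}.
$$

It is bounded, positive, even, and eventually decreasing to zero in $|y|$. For small $\eta$ we therefore have $S_\eta=\{|y|\ge\tau\}$, where

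$$
\log\frac1\eta=\frac{\tau^2}{2M\rho}-\frac{b\tau}m+O(1),\qquad \tau=\sqrt{2M\rho\log(1/\eta)}+O(1).
$$

The Gaussian tail estimate $\beta(\eta)\asymp\tau^{-1}e^{-\tau^2/(2M)}$ now gives

$$
\beta(\eta)\asymp\frac{\eta^\rho}{\sqrt{\log(1/\eta)}}\exp\Big(-\frac{b\sqrt{2M\rho\log(1/\eta)}}{M-m}\Big). \tag{8}
$$

Assumptions 1 and 2 follow. Substituting (8) with $b=0$ into (4) gives the Gaussian row of Corollary 1.

For uniform noise, $L\in\{0,\sqrt{M/m}\}$ and $\beta(\eta)=1-\sqrt{m/M}$ for $\eta\le1$. For the last row, $L(y)=2(1-|y|)$ and $\beta(\eta)=\eta/2$ for $\eta\le2$. Both assumptions hold in these cases, and (4) gives the remaining entries.

For Corollary 2, take $b=1$ and choose $\eta_0$ so small that $S_\eta$ has the form $\{|y|\ge\tau\}$ for all $\eta\le\eta_0$. The probability $\mathbb P(|\mu+\sigma u|\ge\tau)$ is nondecreasing in $|\mu|$. Hence (3) holds for every mean function with $|\mu|\le1$, and Proposition 1 gives the upper bounds.

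For the lower bounds, let $\mu(x)=0$ where $\chi_s(x)=1$, and let the values $\mu(x)$ be independent uniform signs where $\chi_s(x)=0$. Unless a low-variance point is sampled twice, the data then have the law (2) for this pair $(P_0,P_1)$.

In the designs of Lemma 4, low-variance points are uniform on $H_0$, so a repeat has probability at most $n^22^{-d}=o(1)$ for polynomial $n$. A learner that succeeds for every fixed $\mu$ thus succeeds on (2) under these designs with probability at least $3/4-o(1)$. The proofs of Proposition 2 and Theorem 1 then apply unchanged. □

**Proof of Corollary 3.** For Student noise,

$$
L(y)=\sqrt{\frac Mm}\left(\frac{1+y^2/((\nu-2)M)}{1+y^2/((\nu-2)m)}\right)^{(\nu+1)/2}\in\Big[(m/M)^{\nu/2},\ \sqrt{M/m}\Big].
$$

Assumption 1 holds, and $N_{\rm U}(32K\zeta)=\infty$ for a small enough constant $\zeta>0$. By Proposition 2, any polynomial-time learner would make this constant rate easy.

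For part 2, use the construction of Lemma 4 with $P_j=\mathcal N((-1)^j,1)$, $p=1/2$, $w=1$ and $\zeta=k^{-\alpha}$. Now $\pi(y)=1/(1+e^{2y})$.

For polynomial $n$, all responses satisfy $|Y_i|=O(\sqrt{\log d})$ with probability $1-o(1)$. For large $k$, every $\pi(Y_i)$ then lies in $[\zeta,1-\zeta]$. The noisy points alone therefore simulate the data up to total variation distance $o(1)$. A polynomial-time learner followed by Lemma 2 recovers $s$, and hence $t$, which makes $k^{-\alpha}$ easy. □
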